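# On the complexity and approximability of designing networks resilient to clique blockers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the clique-blocker-resilient network design problem, edges are added to a graph at minimum cost so that a heavy clique survives every sufficiently cheap removal of vertices. Zhong, Mahdavi Pajouh and Prokopyev proved that the problem is NP-hard, expected it to be $\Pi_2^p$-hard, and left its exact complexity open. We show that its decision version is $\Sigma_3^p$-complete. Moreover, for every fixed $\varepsilon>0$, approximating the optimum within $n^{1-\varepsilon}$ is $\Sigma_3^p$-hard, where $n$ is the number of vertices. Both results hold even if all weights and costs equal one and every missing edge may be built. The exponent is best possible unless the polynomial hierarchy collapses: on every feasible instance, a zero-error randomized algorithm with a $\Sigma_2^p$ oracle attains the ratio $\lceil n/\log_2 n\rceil$ in expected polynomial time. Finally, we establish the same threshold, without complexity assumptions, for relaxations that account for only polynomially many vertex removals.

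*Keywords:* Networks; Network design; Vertex clique blockers; Polynomial hierarchy; Hardness of approximation

## 1. Introduction

Planning for resilience involves three consecutive decisions. A designer invests in a system, an adversary damages it, and an operator then looks for a structure that still works. The complexity of such a problem determines which solution methods can succeed. In particular, it tells us whether a solver for the adversary's problem suffices to compute a good design. We study this question when the system is a graph and the structure to be preserved is a clique.

### 1.1. Clique blockers and the network design problem

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, and let $\bar E$ be its set of non-adjacent vertex pairs. Each vertex $i$ has a weight $w_i>0$ and a blocking cost $b_i>0$. Write $W(Q)=\sum_{i\in Q}w_i$ and $B(D)=\sum_{i\in D}b_i$. For $\eta\ge0$, let $\mathcal B(G,\eta)$ be the least value of $B(D)$ over all sets $D\subseteq V$ that meet every clique of weight greater than $\eta$. This quantity and its budgeted counterpart are studied by Mahdavi Pajouh, Boginski, & Pasiliao (2014) and Furini, Ljubić, Martin, & San Segundo (2019).

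Zhong, Mahdavi Pajouh, & Prokopyev (2023) add a designer, who may build any pair $(i,j)$ of a candidate set $\check E\subseteq\bar E$ at cost $c_{ij}>0$. Let $\mathcal C(\hat E)$ be the total cost of $\hat E\subseteq \check E$. Their *clique-blocker-resilient network design* problem is

$$[\text{CBRND}]:\qquad \min_{\hat E\subseteq\check E}\left\{\mathcal C(\hat E)\ :\ \mathcal B\big((V,E\cup\hat E),\eta\big)\ge\beta\right\}.$$

The decision version asks whether a feasible solution of cost at most a given $\alpha$ exists.

### 1.2. Known complexity results

Zhong et al. (2023, Proposition 2) prove that the decision version is NP-hard. They note that $\Pi_2^p$-hardness should be expected, and they leave the exact complexity open. Indeed, the case $\alpha=0$ is the complement of clique interdiction, which is $\Sigma_2^p$-complete even with unit costs (Rutenburg, 1994; Grüne & Wulf, 2025). However, this case only measures the difficulty of *checking* a design. It leaves open whether *finding* one is harder.

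Several three-level problems are known to be $\Sigma_3^p$-complete; see Nabli, Carvalho, & Hosteins (2022) and Boggio Tomasaz, Carvalho, Cordone, & Hosteins (2024). Closest to our setting, Grüne, Johannes, Orlin, & Wulf (2026) prove completeness at the corresponding levels of the hierarchy for protection–interdiction games and adjustable robust problems over many base problems, including the clique problem. These results concern exact solution, and the first player protects or selects given elements instead of changing adjacencies.

Approximation within the polynomial hierarchy was studied by Umans (1999) and Ta-Shma, Umans, & Zuckerman (2007), who use dispersers to obtain polynomial gaps for $\Sigma_2^p$ minimization problems. Mossel & Umans (2002) use dispersers at the third level, for the VC dimension. On the algorithmic side, Umans (2006) and Dick & Umans (2009) give oracle approximation algorithms for second-level problems, an approach rooted in learning algorithms such as that of Bshouty, Cleve, Gavaldà, Kannan, & Tamon (1996). We borrow both the gap technique and the sampling technique from this line of work.

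### 1.3. Our contribution and the paper structure

Call an instance a *unit instance* if $\check E=\bar E$ and all weights, blocking costs and edge costs equal one. We obtain the following results for every fixed $\varepsilon\in(0,1/2)$.

(i) It is $\Sigma_3^p$-hard to distinguish unit instances with optimum at most $n^{\varepsilon}$ from those with optimum greater than $n^{1-\varepsilon}$. In particular, the decision version is $\Sigma_3^p$-complete, which answers the question of Zhong et al. (2023). See Theorem 1.

(ii) For feasible instances with arbitrary weights, costs and candidate sets, the ratio $\lceil n/\log_2n\rceil$ is attainable in zero-error expected polynomial time with a $\Sigma_2^p$ oracle. Hence, unless $\Sigma_3^p=\Pi_3^p$, the threshold for $\Sigma_3^p$-hardness of approximation has exponent exactly one. See Theorem 2 and Corollary 1.

(iii) In the integer programming (IP) model of Zhong et al. (2023), some $O(n^4)$ blocker constraints always give a lower bound within a factor $\lceil n/\log_2n\rceil$ of the optimum. On certain unit instances, a factor $n^{1-2\varepsilon}$ requires $2^{n^{\Omega(1)}}$ such constraints. See Theorem 3.

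The main new ingredient is the graph construction behind (i). In a unit instance, no vertex is safe from the adversary and no non-edge is safe from the designer. The usual way of protecting a vertex, which replaces it by many non-adjacent copies (Grüne & Wulf, 2025), is problematic because the designer may join the copies. We instead arrange that, after a good design is built, *every* vertex set $R$ contains a clique with at least $|R|/6$ vertices. After any other cheap design is discarded from consideration by deleting the parts it touches, the adversary loses nothing relative to this ratio.

Section 2 collects notation and auxiliary lemmas. Section 3 contains the reduction. Section 4 presents the algorithm and the results on the IP model. Section 5 concludes.

## 2. Preliminaries

### 2.1. Additional notation and assumptions

An instance is denoted by $P=(G,\check E,\mathbf w,\mathbf b,\mathbf c,\eta,\beta)$ and its optimal value by $\mathrm{OPT}(P)$. All data are rational and encoded in binary. As in Zhong et al. (2023), instances are assumed to be feasible. We also assume $n\ge2$, and we write $[k]=\{1,\dots,k\}$.

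**Definition 1.** A *blocker* is a set $D\subseteq V$ with $B(D)<\beta$, and a *design* is a set $\hat E\subseteq\check E$. The design *withstands* $D$ if $(V,E\cup\hat E)$ has a clique $Q\subseteq V\setminus D$ with $W(Q)>\eta$. For a family $\mathcal D$ of blockers, $\mathrm{OPT}(P,\mathcal D)$ is the least cost of a design that withstands all members of $\mathcal D$.

A design is feasible exactly when it withstands every blocker, so $\mathrm{OPT}(P,\mathcal D)\le\mathrm{OPT}(P)$. If a design withstands $D$, then so does every design containing it. A unit instance with positive integers $\eta,\beta$ is feasible if $\eta+\beta\le n$, because the complete graph may be built.

### 2.2. Auxiliary lemmas

An ordered triple of Boolean variables, with repetitions allowed, is *satisfied* if its three values are not all equal. The first lemma is the standard reduction to not-all-equal satisfiability (cf. Schaefer, 1978).

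**Lemma 1.** *Given a Boolean circuit with input vectors $\xi$ and $\zeta$, one can construct in polynomial time a set $N$ of variables and a set $T$ of triples over $N$ with the following properties. The set $N$ contains the variables of $\xi$ and a further variable $o$. An assignment to $\xi$, together with $o=0$, extends to an assignment satisfying all of $T$ if and only if the circuit accepts $(\xi,\zeta)$ for some $\zeta$.*

**Proof.** Introduce one variable per gate, and express acceptance by a CNF formula with three literals per clause. Add $o$ and one new variable $s$ per clause. For each variable $v$, add a variable $\bar v$ and the triple $(v,v,\bar v)$, which forces $\bar v=1-v$. Every literal is now a variable.

Replace each clause $l_1\vee l_2\vee l_3$ by the triples $(l_1,l_2,s)$ and $(\bar s,l_3,o)$, and let $o=0$. If $l_3=1$, then $s=1-l_1$ satisfies both triples. If $l_3=0$ and $l_1\vee l_2=1$, then $s=0$ does. If all three literals are zero, then the first triple forces $s=1$ and the second fails. □

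Next, we express the not-all-equal condition using $\mathbb Z_3=\{0,1,2\}$.

**Definition 2.** An element $\lambda\in\mathbb Z_3$ is *free* for $(g_0,g_1,g_2)\in\{0,1\}^3$ if $\lambda\not\equiv g_h+h \pmod 3$ for $h=0,1,2$.

Let $\mathbf e_0=(1,0,0)$, $\mathbf e_1=(0,1,0)$ and $\mathbf e_2=(0,0,1)$.

**Lemma 2.** *A vector in $\{0,1\}^3$ has a free element if and only if its entries are not all equal. Moreover, $h$ is free for $\mathbf e_h$.*

**Proof.** The set $\{g_0,g_1+1,g_2+2\}$ equals $\mathbb Z_3$ for $000$ and $111$. It equals $\{1,2\}$ for $100$ and $110$, equals $\{0,2\}$ for $010$ and $011$, and equals $\{0,1\}$ for $001$ and $101$. □

The following inequality lets us read a truth value from an arbitrary blocker. For $p=(p_*,p_0,p_1)\in\{0,\frac13,\frac23,1\}^3$, let $I_*,I_0,I_1$ be independent Bernoulli variables with means $p_*,p_0,p_1$. Define

$$\mu(p)=\tfrac12(p_*+p_0+p_1),\qquad \nu(p)=\mathbb E\max\{I_*,\,I_0+I_1\}.$$

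**Lemma 3.** *For any $p^1,\dots,p^7\in\{0,\frac13,\frac23,1\}^3$, there are $k\in[7]$ and $y\in\{0,1\}$ such that*

$$p^k_y+\sum_{\ell\ne k}\nu(p^\ell)\ \ge\ \sum_{\ell=1}^7\mu(p^\ell).$$

**Proof.** Put $Z=I_*-I_0-I_1$. Then $\nu(p)=\mu(p)+\frac12\mathbb E|Z|\ge\mu(p)$.

If one of the three variables is not constant, then it takes each of its values with probability at least $1/3$. Conditioning on the other two gives $\Pr[Z\neq0]\ge1/3$. If all three are constant, then $Z$ is a constant integer. Consequently, either $\nu(p)\ge\mu(p)+1/6$ or

$$p\in\{(0,0,0),\,(1,1,0),\,(1,0,1)\}.\tag{1}$$

If some $p^k$ satisfies (1), choose $y$ with $p^k_{1-y}=0$. Then $p^k_y=\mu(p^k)$, and the claim follows. Otherwise, take $k=1$ and $y=0$. We have $\mu(p^1)-p^1_0\le1$, and each of the other six vectors has a surplus of at least $1/6$. □

Finally, we use the following theorem of Guruswami, Umans, & Vadhan (2009), with its error parameter set to $1/2$.

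> Fix $\theta>0$. For all integers $m$ and $2\le L\le2^m$, there is a bipartite graph with left side $\{0,1\}^m$, left degree $d=O\big((m\log L)^{1+1/\theta}\big)$ and right side $[M_0]$, where $M_0\le d^2L^{1+\theta}$, in which any $L$ left vertices have at least $dL/2$ neighbors. The graph is explicit: its parameters and the neighbors of a given left vertex are computable in time polynomial in $m$.

**Lemma 4.** *For every $\theta\in(0,1)$ there is a constant $\gamma$ with the following property. For all integers $m\ge2$ and $K\ge1$ with $3K\le2^m$, there are an integer $M$ with $3K\le M\le m^\gamma K^{1+\theta}$ and sets $\Gamma(x)\subseteq[M]$, $x\in\{0,1\}^m$, of size at most $m^\gamma$, such that*

$$\big|\{x:\Gamma(x)\subseteq S\}\big|\le2K\qquad\text{for every }S\subseteq[M]\text{ with }|S|=K.\tag{2}$$

*Both $M$ and $\Gamma(x)$ are computable in time bounded by a polynomial in $m$ that depends only on $\theta$.*

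**Proof.** Apply the theorem with $L=2K+1$. Let $\Gamma(x)$ be the neighborhood of $x$, and put $M=\max\{M_0,3K\}$. The size bounds hold because $L\le3K\le 2^m$. Any $2K+1$ strings have at least $d(2K+1)/2>K$ neighbors, which gives (2). □

## 3. Computational complexity

We reduce from the $\Sigma_3^p$-complete problem (Stockmeyer, 1976; Wrathall, 1976) of deciding a sentence

$$\exists x\in\{0,1\}^m\ \ \forall y\in\{0,1\}^m\ \ \exists z\in\{0,1\}^m:\quad\varphi(x,y,z)=1,\tag{3}$$

where $\varphi$ is a Boolean formula. By adding unused variables, we may assume that $\varphi$ has at most $m^2$ connectives and that $m$ exceeds any given constant. Fix $\theta\in(0,1)$ and an integer $K\ge1$ with $3K\le2^m$; their values are chosen in Section 3.3. Let $M$ and $\Gamma$ be as in Lemma 4.

The graph consists of $M$ cells. Informally, the designer announces $x$ by completing the cells indexed by $\Gamma(x)$, and the adversary stores one string $y$ in each cell that it keeps. By (2), a design with at most $K$ edges announces at most $2K$ strings. Enough cells then remain for the adversary to answer each of them separately.

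### 3.1. Construction

**The condition tested by a cell.** A *port index* is a triple $\pi=(i,\ell,e)\in[m]\times[7]\times\{*,0,1\}$. Each port index has its own three Boolean *control variables*, written as a vector $u_\pi$. Let $u$ collect all control variables. Under an assignment to $u$, the index $\pi$ is *closed* if the entries of $u_\pi$ are all equal, and *open* otherwise.

**Definition 3.** For $j\in[M]$, an assignment $(x,u)$ is *$j$-admissible* if

- **(A1)** $j\notin\Gamma(x)$, and
- **(A2)** there are $y,z$ with $\varphi(x,y,z)=1$ such that, for every $i\in[m]$, there is $\ell\in[7]$ for which both $(i,\ell,*)$ and $(i,\ell,1-y_i)$ are closed.

Given $(x,u)$ and $(y,z)$, these conditions can be checked in time polynomial in $m$. Apply Lemma 1 to a circuit that performs this check. We obtain a set $N_j$ of variables, containing $o$ and the variables of $x$ and $u$, and a set $T_j$ of triples, such that

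$$(x,u)\text{ is $j$-admissible}\iff (x,u)\text{ with }o=0\text{ extends to an assignment satisfying }T_j.\tag{4}$$

Add unused variables so that $|N_j|+|T_j|$ has the same value $a_0$ for all $j$, and put $a=a_0+7m$. The numbers $j$ and $K$ have $O(m)$ bits. Therefore, *$a$ is bounded by a polynomial in $m$ that depends on $\theta$ but not on $K$.*

**Vertices.** The set $V$ is the disjoint union of *cells* $V_1,\dots,V_M$. Each vertex has a *label* in $\mathbb Z_3$, and labels are added modulo 3. Cell $V_j$ consists of the following disjoint sets:

- for each variable in $N_j$ and each triple in $T_j$, a *group* of six vertices, two with each label;
- for each port index, a *port* of three vertices, one with each label.

Within a cell, the *central* port $(i,\ell,*)$ and the two *side* ports $(i,\ell,0)$ and $(i,\ell,1)$ form the *switch* $(i,\ell)$. Since $|V_j|=6a_0+63m$, we have

$$6a\le|V_j|\le9a.\tag{5}$$

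The variables $o,x_1,\dots,x_m$ are called *shared*.

**Edges.** Two distinct vertices are adjacent unless one of the following rules puts them *in conflict*. Rules (C1)–(C3) apply within each cell $V_j$.

- **(C1)** Any two vertices of the same group or the same port are in conflict. Each vertex of a central port is in conflict with all vertices of the two side ports of its switch.
- **(C2)** For $v\in N_j\setminus\{o\}$ and $\lambda\in\mathbb Z_3$, the vertices labeled $\lambda$ in the group of $o$ are in conflict with those labeled $\lambda+2$ in the group of $v$.
- **(C3)** Let $Y$ be the group of a triple $(v_0,v_1,v_2)\in T_j$, or a port with control variables $(v_0,v_1,v_2)$. For $h,\lambda\in\mathbb Z_3$, the vertices labeled $\lambda$ in the group of $v_h$ are in conflict with those labeled $\lambda+h$ in $Y$.
- **(C4)** For a shared variable $v$, two vertices in groups of $v$ in different cells are in conflict if their labels differ.

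These rules depend only on differences of labels. They adapt the classical encoding of 3-colorings as independent sets in a product with a triangle. We will exploit the symmetry through a random shift of the labels, much as colors are permuted in Goldreich, Micali, & Wigderson (1991).

**Thresholds.** Let $P$ be the unit instance on this graph with

$$q=a(M-K),\qquad \eta=q-1,\qquad\beta=n-6q+1.$$

By (5), $n\ge6q$. Thus $\eta,\beta\ge1$ and $\eta+\beta\le n$, so $P$ is feasible. A design $\hat E$ is feasible if and only if every set $R\subseteq V$ with $|R|\ge6q$ contains a clique of size $q$ in $(V,E\cup\hat E)$.

### 3.2. Properties of feasible solutions

We first show that a false sentence rules out all cheap designs, wherever their edges are placed.

**Proposition 1.** *If (3) is false, then $\mathrm{OPT}(P)>K$.*

**Proof.** Let $|\hat E|\le K$. Choose one endpoint of each edge of $\hat E$. Then choose $S\subseteq[M]$ with $|S|=K$ such that all chosen endpoints lie in cells indexed by $S$.

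Let $X=\{x:\Gamma(x)\subseteq S\}$. By (2), $|X|\le2K\le M-K$, so there is an injection $x\mapsto j(x)$ from $X$ to $[M]\setminus S$. Since (3) is false, for each $x\in X$ we can choose a string $y^{j(x)}$ such that

$$\varphi\big(x,y^{j(x)},z\big)=0\quad\text{for all }z.\tag{6}$$

Choose $y^j$ arbitrarily for the remaining $j\notin S$.

Define $R$ by taking, from each cell $V_j$ with $j\notin S$, all groups and the ports $(i,\ell,*)$ and $(i,\ell,y^j_i)$ of every switch $(i,\ell)$. By (C1), each group consists of six pairwise conflicting vertices, and so does the retained part of each switch. These sets partition $R$ into $a(M-K)=q$ parts, so $|R|=6q$. No edge of $\hat E$ has both endpoints in $R$.

Suppose that $R$ contains a clique $Q$ of size $q$ in $(V,E\cup\hat E)$. Then $Q$ contains no conflicting pair, and it has exactly one vertex in each part. By (C4), its vertices in the groups of $o$ have a common label $\sigma$.

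For $j\notin S$ and $v\in N_j$, write the label of the vertex of $Q$ in the group of $v$ in $V_j$ as $\sigma+f_j(v)$. Then $f_j(o)=0$, and (C2) gives $f_j(v)\in\{0,1\}$. By (C4), all assignments $f_j$ give the same value $x$ to $(x_1,\dots,x_m)$.

Let $Y\subseteq V_j$ and $(v_0,v_1,v_2)$ be as in (C3). If $Q$ has a vertex labeled $\lambda$ in $Y$, then $\lambda-\sigma$ is free for $(f_j(v_0),f_j(v_1),f_j(v_2))$. By Lemma 2, $f_j$ therefore satisfies $T_j$, and every port of $V_j$ that meets $Q$ is open under $f_j$.

By (4), $(x,f_j(u))$ is $j$-admissible for every $j\notin S$. Condition (A1) gives $\Gamma(x)\subseteq S$, that is, $x\in X$. Take $j=j(x)$, and let $y,z$ be given by (A2) for this cell.

For each $i$, there is $\ell$ such that $(i,\ell,*)$ and $(i,\ell,1-y_i)$ are closed. The clique meets the retained part of this switch and avoids closed ports. It therefore meets port $(i,\ell,y^j_i)$, which forces $y^j_i\neq 1-y_i$. Hence $y=y^j$ and $\varphi(x,y^j,z)=1$, contradicting (6). Thus $\hat E$ is infeasible. □

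For the other direction, let $\hat E_x$ consist of all conflicting pairs that lie within a single cell $V_j$ with $j\in\Gamma(x)$. By (5) and Lemma 4,

$$|\hat E_x|\le81a^2m^\gamma.\tag{7}$$

**Proposition 2.** *For every $R\subseteq V$ there are strings $y^1,\dots,y^M\in\{0,1\}^m$ with the following property. Let $x$ be any string such that, for each $j\in[M]$, some $z$ satisfies $\varphi(x,y^j,z)=1$. Then $R$ contains a clique of size at least $|R|/6$ in $(V,E\cup\hat E_x)$.*

**Proof.** For $j\in[M]$, $i\in[m]$ and $\ell\in[7]$, let $p^{j,i,\ell}$ be the vector whose entry $e\in\{*,0,1\}$ is the fraction of port $(i,\ell,e)$ of $V_j$ that lies in $R$. Then $\mu(p^{j,i,\ell})$ is one sixth of the number of vertices of $R$ in that switch. Apply Lemma 3 to $p^{j,i,1},\dots,p^{j,i,7}$ to obtain an index $k^j_i$ and a bit $y^j_i$. This defines $y^1,\dots,y^M$ from $R$ alone.

Now let $x$ be as in the statement. We construct a random clique $Q\subseteq R$ with $\mathbb E|Q|\ge|R|/6$. Put $\mathrm{val}(o)=0$, and let $\mathrm{val}(x_i)$ be the $i$th bit of $x$. Draw $\sigma\in\mathbb Z_3$ uniformly. We *mark* vertices as follows.

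*Cells with $j\in\Gamma(x)$.* In the group of each shared variable $v$, mark the two vertices labeled $\sigma+\mathrm{val}(v)$. Mark all vertices of the cell outside these groups.

*Cells with $j\notin\Gamma(x)$.* For every $i$, close the ports $(i,k^j_i,*)$ and $(i,k^j_i,1-y^j_i)$ by setting their control variables to zero. For every other port $\pi$ of the cell, draw $h_\pi\in\mathbb Z_3$ uniformly and independently of all other draws, and set $u_\pi=\mathbf e_{h_\pi}$.

The assignment $(x,u)$ is $j$-admissible, with $y=y^j$ in (A2). Let $f_j$ be its lexicographically first extension as in (4). Note that $f_j$ is independent of $\sigma$. Mark

- in the group of each variable $v$, one vertex labeled $\sigma+f_j(v)$;
- in the group of each triple, one vertex labeled $\sigma+\lambda$, where $\lambda$ is the least free element for the values of that triple under $f_j$;
- in each open port $\pi$, the vertex labeled $\sigma+h_\pi$.

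The free elements exist by Lemma 2. In each group, an independent fair coin decides between the two vertices with the required label.

*The clique.* Marked vertices in different cells are adjacent, because all marked vertices in groups of a shared variable $v$ have label $\sigma+\mathrm{val}(v)$. Marked vertices in the same cell with $j\in\Gamma(x)$ are adjacent, because $\hat E_x$ completes that cell.

In a cell with $j\notin\Gamma(x)$, each group and each port has at most one marked vertex. Rule (C2) applies to no marked pair, since $f_j(o)=0$ and $f_j(v)\ne2$. Rule (C3) applies to no marked pair, by Definition 2 and Lemma 2. So the only possible conflicts are between the central port and a side port of the same switch.

Start with all marked vertices in $R$. In each switch of a cell with $j\notin\Gamma(x)$, keep either those in the central port or those in the two side ports, whichever are more numerous, breaking ties arbitrarily. The resulting set $Q\subseteq R$ is a clique.

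*Its expected size.* If $j\in\Gamma(x)$, then every vertex of $V_j$ is marked with probability at least $1/3$. Hence $\mathbb E|Q\cap V_j|\ge|R\cap V_j|/3$.

Let $j\notin\Gamma(x)$. Since $\sigma$ is uniform and independent of $f_j$, the marked vertex of each group $Y$ is uniform on $Y$. Hence $\mathbb E|Q\cap Y|=|R\cap Y|/6$.

Conditional on $\sigma$, the marked vertices of the open ports are independent and uniform on their ports. A switch $(i,\ell)$ with $\ell\ne k^j_i$ therefore contributes $\nu(p^{j,i,\ell})$ to $\mathbb E|Q|$. The switch $(i,k^j_i)$ has a single open port, and it contributes entry $y^j_i$ of $p^{j,i,k^j_i}$. By Lemma 3, for each $i$ the seven switches together contribute at least one sixth of their number of vertices in $R$.

Summing over all cells gives $\mathbb E|Q|\ge|R|/6$. Some outcome attains this bound. □

### 3.3. Completeness and hardness of approximation

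**Theorem 1.** *For every fixed $\varepsilon\in(0,1/2)$, it is $\Sigma_3^p$-hard under polynomial-time many-one reductions to distinguish between*

$$\mathrm{OPT}(P)\le n^{\varepsilon}\qquad\text{and}\qquad\mathrm{OPT}(P)>n^{1-\varepsilon}$$

*for feasible unit instances $P$. Moreover, both for general instances and for unit instances, the decision version of the CBRND problem is $\Sigma_3^p$-complete, and approximation within $n^{1-\varepsilon}$ is $\Sigma_3^p$-hard.*

**Proof.** Put $\theta=\varepsilon/2$. The polynomial bound on $a$ does not depend on $K$. Hence there is a constant $\kappa\ge1$, depending only on $\varepsilon$, such that $81a^2m^\gamma\le m^\kappa$ whenever $m\ge2$ and $3K\le2^m$. Set

$$K=m^{\lceil2\kappa/\varepsilon\rceil},$$

and take $m$ large enough that $3K\le2^m$. Then $m^\kappa\le K^{\varepsilon/2}$. From (5), (7) and Lemma 4 we obtain

$$K\le n\le9aM\le m^\kappa K^{1+\varepsilon/2}\le K^{1+\varepsilon},\qquad|\hat E_x|\le K^{\varepsilon/2}\le n^\varepsilon.\tag{8}$$

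In particular, $P$ is constructed in time polynomial in $m$.

If (3) is false, then Proposition 1 and (8) give $\mathrm{OPT}(P)>K\ge n^{1/(1+\varepsilon)}\ge n^{1-\varepsilon}$.

If (3) is true, let $x$ be a witness. It meets the hypothesis of Proposition 2 for every $R$. Thus every set of at least $6q$ vertices contains a clique of size $q$ in $(V,E\cup\hat E_x)$. So $\hat E_x$ is feasible and $\mathrm{OPT}(P)\le n^\varepsilon$.

Taking $\alpha=K$ shows that the decision version is $\Sigma_3^p$-hard. It belongs to $\Sigma_3^p$ because it asks whether there is a design of cost at most $\alpha$ such that, for every blocker $D$, there is a clique of weight greater than $\eta$ that avoids $D$.

Finally, an $n^{1-2\varepsilon}$-approximate solution has cost at most $n^{1-\varepsilon}$ if (3) is true, and cost greater than $n^{1-\varepsilon}$ otherwise. Applying this with $\varepsilon/2$ in place of $\varepsilon$ proves the last claim. □

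Thus, unless the polynomial hierarchy collapses, no polynomial-time algorithm attains the ratio $n^{1-\varepsilon}$, even if it may call an exact solver for the clique blocker problem at unit cost.

The randomly generated test instances of Zhong et al. (2023) have $E=\emptyset$. Completeness and hardness of approximation persist in that setting if two different edge costs are allowed. To see this, turn each edge of the graph above into a candidate edge of cost $n^{-2}$. The new optimum lies between $\mathrm{OPT}(P)$ and $\mathrm{OPT}(P)+1/2$.

## 4. Approximation by sampling blockers

A design can have $\Theta(n^2)$ edges with arbitrary costs, so one might expect a gap larger than the one in Theorem 1. Section 4.1 shows that its exponent is optimal unless the hierarchy collapses. Section 4.2 turns to the IP model.

### 4.1. An oracle algorithm

The algorithm repeatedly samples blockers that defeat the current design, and then adds a cheapest design that withstands the sample. This adapts the learning-based approach of Bshouty et al. (1996) and Umans (2006). Samples are drawn by the isolation method of Valiant & Vazirani (1986).

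Let $U(\hat E)$ be the set of blockers that $\hat E$ does not withstand. We identify subsets of $V$ with vectors in $\mathbb F_2^n$. The procedure $\mathrm{SAMPLE}(\hat E)$ first draws $r\in[n+1]$ uniformly, and then draws a uniformly random affine map $H:\mathbb F_2^n\to\mathbb F_2^r$. It returns the lexicographically first $D\in U(\hat E)$ with $H(D)=0$, or nothing if no such $D$ exists.

**Lemma 5.** *With a $\Sigma_2^p$ oracle, $\mathrm{SAMPLE}(\hat E)$ runs in expected polynomial time. It returns each $D\in U(\hat E)$ with probability at least $1/\big(8(n+1)|U(\hat E)|\big)$.*

**Proof.** Write $U=U(\hat E)$. Membership in $U$ is a coNP property. Hence the existence of $D\in U$ with $H(D)=0$ and a prescribed prefix is a $\Sigma_2^p$ question, and $n+1$ queries determine the output.

Let $D\in U$. Since $1\le|U|\le2^n$, some $r\in[n+1]$ satisfies $2|U|\le2^r<4|U|$. This value is drawn with probability $1/(n+1)$. The values of $H$ at distinct points are uniform and pairwise independent. So, given this $r$, the probability that $D$ is the only zero of $H$ in $U$ is at least

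$$2^{-r}\big(1-|U|2^{-r}\big)\ge2^{-r-1}\ge\frac1{8|U|}.\qquad\square$$

---

**Algorithm 1:** A sampling algorithm for the CBRND problem.

**Input:** A feasible instance $P$ and an integer $t\ge2$.

**Output:** A feasible design.

1. Set $\rho\leftarrow\lceil n/\log_2t\rceil$, $s\leftarrow8(n+1)n^2t$ and $\hat E\leftarrow\emptyset$.
2. Perform $\rho$ rounds of the following steps.
   - (a) Call $\mathrm{SAMPLE}(\hat E)$ independently $s$ times. Let $\mathcal D$ be the family of returned blockers.
   - (b) Compute a design $F$ of cost $\mathrm{OPT}(P,\mathcal D)$ that withstands all members of $\mathcal D$.
   - (c) Set $\hat E\leftarrow\hat E\cup F$.
3. If $U(\hat E)=\emptyset$, return $\hat E$. Otherwise, restart from Step 1.

---

**Theorem 2.** *Let $P$ be a feasible instance with arbitrary weights, costs and candidate set, and let $t\ge2$ be an integer. Every design returned by Algorithm 1 is feasible and has cost at most $\lceil n/\log_2t\rceil\cdot\mathrm{OPT}(P)$. With a $\Sigma_2^p$ oracle, the expected running time is polynomial in $t$ and the encoding length of $P$.*

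**Proof.** Step 3 ensures feasibility. The output is a union of $\rho$ designs, each of cost at most $\mathrm{OPT}(P)$, which gives the ratio.

For an explicitly listed family $\mathcal D$, deciding whether a design of bounded cost withstands all its members is in NP: guess the design and one clique per blocker. This remains true if some edges are prescribed or forbidden. After scaling the costs to integers, Step 2(b) can therefore be performed with polynomially many queries, by binary search on the cost followed by fixing the edges one at a time. Step 3 needs one $\Sigma_2^p$ query. It remains to show that each pass through Steps 1–3 returns a design with probability at least $1/2$.

Condition on the history before a round, and suppose that $U=U(\hat E)$ is nonempty. Call a design *bad* if it fails to withstand at least $|U|/t$ members of $U$. By Lemma 5, a fixed bad design withstands all of $\mathcal D$ with probability at most

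$$\Big(1-\frac1{8(n+1)t}\Big)^s\le e^{-n^2}.$$

There are at most $2^{n(n-1)/2}$ designs. Hence the design $F$ found in Step 2(b) is bad with probability at most $2^{n(n-1)/2}e^{-n^2}$. If $F$ is not bad, then $|U(\hat E\cup F)|<|U|/t$, because $U(\hat E\cup F)\subseteq U\cap U(F)$.

Since $\rho\le n\le2^{n-1}$, the probability that some round selects a bad design is at most

$$2^{\,n-1+n(n-1)/2-n^2}\le\tfrac12.$$

Suppose that no round does so. Then either $U(\hat E)$ becomes empty before the last round and stays empty, or its final size is less than $2^n/t^\rho\le1$. In both cases Step 3 returns a design. □

**Corollary 1.** *On feasible instances, the ratio $\lceil n/\log_2n\rceil$ is attainable in zero-error expected polynomial time with a $\Sigma_2^p$ oracle. If $\Sigma_3^p\ne\Pi_3^p$, then approximation within this ratio is not $\Sigma_3^p$-hard, and no algorithm of this type attains the ratio $n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, even on unit instances.*

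**Proof.** The first claim is Theorem 2 with $t=n$. If either of the other claims failed, then Theorem 2 or Theorem 1, respectively, would give $\Sigma_3^p\subseteq\mathrm{ZPP}^{\Sigma_2^p}\subseteq\Pi_3^p$. This implies $\Sigma_3^p=\Pi_3^p$. □

### 4.2. On the number of lazy cuts

The IP model (1a)–(1e) of Zhong et al. (2023) has one constraint of type (1b) for each inclusion-maximal blocker. It requires a constructed clique of weight greater than $\eta$ that avoids this blocker. If these constraints are kept only for a family $\mathcal D$, then the resulting integer program has optimal value $\mathrm{OPT}(P,\mathcal D)$. Their lazy branch-and-cut algorithm generates such a family during the search. The next result, which needs no complexity assumption, describes what a small family can achieve.

**Theorem 3.**

*(i) Every feasible instance $P$ has a family $\mathcal D$ of at most $8(n+1)n^3$ inclusion-maximal blockers with*

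$$\mathrm{OPT}(P,\mathcal D)\ge\frac{\mathrm{OPT}(P)}{\lceil n/\log_2n\rceil}.$$

*(ii) For every $\varepsilon\in(0,1/2)$, there are $\delta>0$ and feasible unit instances $P$ with arbitrarily large $n$ such that $\mathrm{OPT}(P)>n^{1-\varepsilon}$, whereas $\mathrm{OPT}(P,\mathcal D)\le n^\varepsilon$ for every family $\mathcal D$ of at most $2^{n^\delta}$ blockers.*

**Proof.** (i) Consider a pass of Algorithm 1 with $t=n$ that returns a design. Let $\mathcal D_1,\dots,\mathcal D_\rho$ be its samples. Since the output is feasible, $\mathrm{OPT}(P)\le\sum_{k=1}^\rho\mathrm{OPT}(P,\mathcal D_k)$. So one of these families satisfies the required inequality. Enlarging each of its members to a maximal blocker cannot decrease its value.

(ii) Use the instance from the proof of Theorem 1 with the formula $\varphi$ that expresses $x\ne y$. This formula has at most $m^2$ connectives for large $m$. Sentence (3) is false, so $\mathrm{OPT}(P)>n^{1-\varepsilon}$. By (8), $M\le n\le m^\tau$ for a constant $\tau$ that depends only on $\varepsilon$. Put $\delta=1/(2\tau)$, and let $|\mathcal D|\le2^{n^\delta}\le2^{\sqrt m}$.

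For each $D\in\mathcal D$, Proposition 2 with $R=V\setminus D$ supplies $M$ strings. In total there are at most $m^\tau2^{\sqrt m}$ such strings, which is less than $2^m$ for large $m$. Choose $x$ different from all of them. Each set $V\setminus D$ has at least $6q$ vertices, so Proposition 2 shows that $\hat E_x$ withstands every $D\in\mathcal D$. By (8), its cost is at most $n^\varepsilon$. □

On the instances in part (ii), any method that derives its lower bounds from these relaxations must generate more than $2^{n^\delta}$ blocker constraints before its bound exceeds $n^\varepsilon$. This holds however the constraints are selected, and even if every relaxation is solved to integer optimality.

## 5. Conclusion

The decision version of the CBRND problem is $\Sigma_3^p$-complete, already for unit instances. Unless the polynomial hierarchy collapses, its threshold for $\Sigma_3^p$-hardness of approximation lies between $n^{1-\varepsilon}$, for every fixed $\varepsilon>0$, and $\lceil n/\log_2n\rceil$. The same bounds describe, unconditionally, the worst-case quality of the best relaxation with polynomially many blocker constraints.

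Two questions remain for future work. First, Algorithm 1 is randomized, and we do not know whether a deterministic algorithm with the same oracle attains a comparable ratio. Second, our hard instances use thresholds $\eta$ and $\beta$ that grow with $n$, and their designed networks are dense. It would be useful to determine the approximability of the problem when the graph $(V,E\cup\check E)$ is sparse.
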